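# Secretary Problems via Survival Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchbinder, Jain, and Singh showed that a linear program characterizes the algorithms for the $J$-choice, $K$-best secretary problem, and used such programs to solve several variants. We give short, self-contained proofs of the characterization and of their three optimality theorems. The model is theirs: $n$ is known, the order is uniformly random, and the algorithm may randomize but sees only relative ranks. Both directions of the characterization follow from one triangular system of equations. The optimality theorems follow from elementary bounds on the probability that a choice is still unused at a given position. No duality theorem or Bellman equation is used. For every $n\ge2$ we obtain the exact optimum in the following problems:

- Selecting the best candidate with one choice and a possibility of rehiring.
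- Selecting the best candidate with $J$ choices.
- Selecting one of the two best candidates with one choice.
- Selecting the best candidate with one choice that is equally likely to fall on each position.

*Keywords:* secretary problem; linear programming; optimal stopping

## 1. Introduction

In the secretary problem, $n$ ranked candidates are interviewed in uniformly random order. The employer learns how each candidate compares with the earlier ones and must accept or reject her immediately. The best candidate can be selected with probability tending to $1/e$, and this is optimal (Dynkin [8], Lindley [12]).

Buchbinder, Jain, and Singh [5] described the algorithms for this problem and its extensions by linear programs. Their main result is this description. They applied it to rehiring, to two problems with several choices or several acceptable candidates, and to algorithms that favor no position. Most of the calculation in these applications consists of finding primal and dual solutions and verifying them.

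### 1.1. Our contributions

We reprove the description and the three theorems of [5]. The idea behind the optimality proofs is already visible in the classical problem. Let $s_i$ be the probability that an algorithm rejects the first $i$ candidates. Let $u$ be the probability that it reaches the best candidate and rejects her. Then

$$\Pr[\text{success}]=\frac1n\sum_{i=0}^{n-1}s_i-u,\qquad \frac in\,s_i\le u .$$

The identity says that success means reaching the best candidate and not rejecting her. The inequality says that, with probability $i/n$, rejecting the first $i$ candidates includes rejecting the best. Substituting $s_i\le\min(1,nu/i)$ bounds the success probability by $u\ln(1/u)+1/n\le 1/e+1/n$. The bounds on the $s_i$ are all tight for a threshold algorithm, so keeping the sum gives the exact optimum (§2).

#### 1.1.1. Several choices and several acceptable candidates

In the $(J,K)$-secretary problem the algorithm selects at most $J$ candidates. Its profit is the number of selected candidates who are among the $K$ best. Theorem 2 is the linear programming characterization for all $J\ge 1$ and $1\le K\le n$, which is Lemmas 1, 2, and 4–6 of [5].

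Theorems 3 and 4 solve the $(J,1)$ and $(1,2)$ problems for every $n\ge2$. They contain Theorem 2 of [5], whose limiting values are $e^{-1}+e^{-3/2}$ for $(2,1)$ and approximately $0.5736$ for $(1,2)$. In each proof a single chain of inequalities bounds every algorithm and evaluates the optimal one. There is no separate proof that thresholds suffice, and no formula for a general multiple-threshold algorithm has to be derived and optimized.

#### 1.1.2. Position independent algorithms

Theorem 5 gives the exact optima when every position must be selected with the same probability. It contains Theorem 3 of [5], with the limiting values $1-1/\sqrt2$, $1/4$, and $1/4$.

### 1.2. Related work

The limiting constants in this paper are known. Gilbert and Mosteller [9] solved the $(J,1)$ and $(1,2)$ problems by backward induction, and Gusein-Zade [10] studied the $(1,K)$ problem. Later treatments of multiple choices extend the odds theorem of Bruss [4] (Ano et al. [3], Matsui and Ano [15], Ano [2]), count permutations (Liu et al. [13]), or use continuous linear programs and their duals (Chan et al. [6]). The recursion in Theorem 3 is a relative of the threshold recursions in these works. Xu [18] solves the continuous limit of the classical program by Lagrange multipliers, using the cumulative selection probability as the variable.

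Describing policies by their state-action probabilities is a standard idea (Manne [14], Derman and Klein [7]). Adler and Truong [1] and Perez-Salazar et al. [16] derive secretary programs by dualizing the program of a Markov decision process. The proof closest to that of our Theorem 2 is the direct one of Kurokawa and Matsui [11] for a single choice.

Our proofs of Theorems 2 and 5 use the variables and algorithms of [5], and the gain there is economy rather than a new idea. The argument for Theorems 1, 3, and 4, which goes through the probability of rejecting a desired candidate, is the part that we have not seen elsewhere.

## 2. The technique: One choice (with or without rehiring)

Throughout, $n\ge2$. Let $R_i$ be the rank of candidate $i$ among the first $i$ candidates, with rank 1 the best. She is a *record* if $R_i=1$. Arrival orders correspond bijectively to sequences $(R_1,\dots,R_n)$ with $1\le R_i\le i$. Thus the $R_i$ are independent and uniform (Rényi [17]).

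The first $i$ decisions of an algorithm depend only on $R_1,\dots,R_i$ and on its own random bits. The overall rank of candidate $i$ depends only on $R_i,\dots,R_n$: start from $R_i$, and add one whenever a later relative rank is at most the current value. Therefore:

> **(I)** The first $i$ decisions and $R_i$ are jointly independent of $(R_{i+1},\dots,R_n)$, and hence of the overall ranks of the later candidates.

Let $\sigma_j$ be the position of the $j$th choice, with $\sigma_j=\infty$ if it is never made and $\sigma_0=0$. When there is one choice we write $\sigma$. Let $T$ and $T'$ be the positions of the best and second best candidates. We read $\min(1,x/0)$ as $1$.

**Lemma 1.** *Let $\sigma$ be the position of any one choice of an algorithm, and let $s_i=\Pr[\sigma>i]$. Then*

$$\Pr[\sigma=T]=\frac1n\sum_{i=0}^{n-1}s_i-\Pr[\sigma>T],\tag{1}$$

*and the same holds with $T'$ in place of $T$. Moreover, for $0\le i\le n$,*

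$$i\,s_i=n\Pr[T\le i<\sigma].\tag{2}$$

*Proof.* By (I), the event $\sigma>i$ is independent of each of the events $T=i+1$, $T'=i+1$, and $T\le i$. The last gives (2). The first gives $\Pr[\sigma\ge T]=\sum_{i=0}^{n-1}s_i/n$, which is (1), and the second gives (1) for $T'$. ∎

### 2.1. Rehiring

Suppose that an algorithm which selects nobody obtains the best candidate at the end with a given probability $\rho$. The classical problem is $\rho=0$. For $\rho=1$, waiting always succeeds. The remaining statement is Theorem 1 of [5], where $\tau=m+1$.

**Theorem 1.** *Let $0\le\rho<1$, and define $m\in\{1,\dots,n-1\}$ by*

$$\sum_{i=m+1}^{n-1}\frac1i<1-\rho\le\sum_{i=m}^{n-1}\frac1i .$$

*It is optimal to select the first record after position $m$. The success probability is $\frac mn\bigl(\rho+\sum_{i=m}^{n-1}\frac1i\bigr)$, which tends to $e^{\rho-1}$ as $n\to\infty$.*

*Proof.* For any algorithm put $x=n\Pr[\sigma>T]$. By (2), $s_i\le\min(1,x/i)$, and clearly $n\Pr[\sigma=\infty]\le x$. So (1) gives

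$$n\Pr[\text{success}]\le F(x):=\sum_{i=0}^{n-1}\min(1,x/i)-(1-\rho)x .$$

The slope of $F$ on $(k,k+1)$ is $\sum_{i=k+1}^{n-1}1/i-(1-\rho)$. Hence $F$ is largest at $m$, where it equals $m\bigl(\rho+\sum_{i=m}^{n-1}1/i\bigr)$.

The stated algorithm has $s_i=\min(1,m/i)$. It has $\sigma>T$ exactly when $T\le m$, and then it selects nobody. So $x=m$ and equality holds throughout. Finally, the definition of $m$ gives $m/n\to e^{\rho-1}$ and $\sum_{i=m}^{n-1}1/i\to1-\rho$. ∎

## 3. The $(J,K)$-secretary problem

Fix $J\ge1$ and $1\le K\le n$. Call an algorithm *selective* if it never selects a candidate with $R_i>K$. Such a candidate is not among the $K$ best. Thus any algorithm can be made selective without changing its profit, by simulating it and omitting these selections.

### 3.1. The program

The variables are $q_i^{j|\ell}$, for $1\le i\le n$, $1\le j\le J$, and $1\le\ell\le\min(i,K)$. Put

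$$p_i^j=\frac1i\sum_\ell q_i^{j|\ell},\qquad z_i^j(q)=\sum_{h<i}p_h^{j-1}-\sum_{h<i}p_h^j ,$$

where the first sum in $z_i^j$ is read as $1$ when $j=1$. The program of [5] is

$$\text{(LP)}\qquad \max\ \sum_{i,j,\ell}c_{i\ell}\,q_i^{j|\ell}\quad\text{subject to}\quad 0\le q_i^{j|\ell}\le z_i^j(q),$$

where

$$c_{i\ell}=\frac1n\sum_{k=\ell}^K\frac{\binom{i-1}{\ell-1}\binom{n-i}{k-\ell}}{\binom{n-1}{k-1}} .$$

We have dropped the variables with $\ell>i$, which affect neither $p$ nor the objective.

The coefficient $c_{i\ell}$ is the probability that $R_i=\ell$ and candidate $i$ is among the $K$ best. Indeed, she has overall rank $k$ with probability $1/n$. The $k-1$ better candidates then occupy a uniformly random set of the other positions, and $\ell-1$ of them must precede her.

### 3.2. From algorithms to solutions and back

The *profile* of an algorithm is the array $q_i^{j|\ell}=\Pr[\sigma_j=i\mid R_i=\ell]$.

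**Theorem 2 (Characterization).** *The feasible solutions of (LP) are exactly the profiles of selective algorithms. The objective value at a profile is the expected profit of the algorithm.*

*Proof.* Let $q$ be the profile of a selective algorithm. Then $p_i^j=\Pr[\sigma_j=i]$, so $z_i^j(q)$ is the probability of the event $E=\{\sigma_{j-1}<i\le\sigma_j\}$. This event contains $\{\sigma_j=i\}$, and by (I) it is independent of $R_i$. Hence

$$q_i^{j|\ell}=\alpha_i^{j|\ell}\,z_i^j(q),\tag{3}$$

where $\alpha_i^{j|\ell}=\Pr[\sigma_j=i\mid E,\ R_i=\ell]$. (If $E$ is null, any value in $[0,1]$ will do.) In particular, $q$ is feasible.

Conversely, every feasible $q$ satisfies (3) for some numbers $\alpha_i^{j|\ell}\in[0,1]$. Consider the selective algorithm that, holding $j-1$ candidates and seeing $R_i=\ell\le K$, selects with probability $\alpha_i^{j|\ell}$. Its profile satisfies (3) with the same $\alpha$. Since $z_i^j$ involves only positions before $i$, the system (3) has only one solution. So this profile is $q$.

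Finally, given $R_i=\ell$, the event $\sigma_j=i$ is independent of the overall rank of candidate $i$, by (I). The expected profit from selections with indices $(i,j,\ell)$ is therefore $c_{i\ell}q_i^{j|\ell}$. Summing gives the objective. ∎

### 3.3. Solving the special cases

We start with $K=1$, where treating every $J$ takes no more work than treating $J=2$. For $0\le i\le n-1$, define

$$w_i^0=1,\qquad w_i^k=\min\Bigl(1,\ \sum_{l=i+1}^{n-1}\frac{w_l^{k-1}}{l}\Bigr)\quad(k\ge1).$$

Each sequence $w^k$ with $k\ge1$ is nonincreasing and ends in $0$. Let $m_k$ be the least $i$ with $w_i^k<1$.

**Theorem 3.** *In the $(J,1)$-secretary problem it is optimal to spend the $j$th choice on the first record after position $\max(\sigma_{j-1},m_{J-j+1})$. The success probability is*

$$1-\frac1n\sum_{i=0}^{n-1}w_i^J .$$

*For $J=2$ this tends to $e^{-1}+e^{-3/2}\approx0.591$ as $n\to\infty$, with $m_1/n\to e^{-1}$ and $m_2/n\to e^{-3/2}$.*

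*Proof.* Fix an algorithm and an index $j$. Write

$$s_i=\Pr[\sigma_j>i],\qquad t_i=\Pr[\sigma_{j-1}>i],\qquad x=n\Pr[\sigma_j>T].$$

The disjoint events $T\le i<\sigma_j$ and $i<T\le\sigma_{j-1}$ both imply $\sigma_j>T$. So by (2) and (I),

$$x\ge i\,s_i+\sum_{l=i}^{n-1}t_l\qquad(0\le i\le n-1).\tag{4}$$

*Upper bound.* Abbreviate $w=w^{J-j}$, $w'=w^{J-j+1}$, and $m=m_{J-j+1}$. Sums below run from $0$ to $n-1$. Set $w'_{-1}=1$ and $\mu_i=w'_{i-1}-w'_i$. The $\mu_i$ are nonnegative, sum to $1$, and vanish for $i<m$. Also $\sum i\mu_i=\sum w'_i$. The recursion gives $i\mu_i\le w_i$, with equality for $i>m$.

Averaging (4) with weights $\mu_i$ gives $x\ge\sum i\mu_is_i+\sum(1-w'_i)t_i$. By (1) and $s_i\le1$,

$$\begin{aligned}
n\Pr[\sigma_j=T]&\le\sum(1-w_i)s_i-\sum(1-w'_i)t_i+\sum(w_i-i\mu_i)s_i\\
&\le\sum(1-w_i)s_i-\sum(1-w'_i)t_i+\sum(w_i-w'_i).
\end{aligned}$$

Now add over $j$. The second sum for $j$ cancels the first sum for $j-1$. The first sum vanishes for $j=J$, and the second vanishes for $j=1$. The third sums telescope, leaving $n\Pr[\text{success}]\le\sum(1-w_i^J)$.

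*Equality.* For the stated algorithm, $s_i=1$ when $i\le m$, so the second inequality above is tight. For the first we need equality in (4) when $i\ge m$. Suppose that $\sigma_j>T$. If $T\le i$, then $\sigma_j=\infty>i$, since no record follows $T$. If $T>i$, then $\sigma_{j-1}\ge T$, since otherwise the $j$th choice would be spent by position $T$. Thus the two events used in (4) exhaust the event $\sigma_j>T$.

*The limit.* Take $i=\lfloor ne^{-z}\rfloor$ with $z>0$. By induction on $k$ and bounded convergence, the sum defining $w_i^k$ tends to $\int_0^zW_{k-1}$, where

$$W_0=1,\qquad W_k(z)=\min\Bigl(1,\int_0^zW_{k-1}\Bigr).$$

Thus $W_1(z)=\min(1,z)$, and $W_2$ first reaches $1$ at $z=3/2$. This gives the limits of $m_1/n$ and $m_2/n$. Integrating by parts, the value for $J=2$ tends to

$$1-\int_0^\infty W_2(z)e^{-z}\,dz=1-\int_0^{3/2}\min(1,z)e^{-z}\,dz=e^{-1}+e^{-3/2}.\qquad∎$$

For the $(1,2)$ problem we again reduce to a function of one variable. Put $b=\lfloor 2n/3\rfloor$ and

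$$G(x)=2\sum_{i=0}^{b-1}(n-1-i)\min(1,x/i)-(b-1)x .$$

Since $G$ is linear between consecutive integers, its maximum on $[0,b]$ is attained at an integer $a$.

**Theorem 4.** *In the $(1,2)$-secretary problem it is optimal to select the first candidate $i$ such that either $i>a$ and $R_i=1$, or $i>b$ and $R_i\le2$. The success probability is $G(a)/(n(n-1))$. As $n\to\infty$, we have $a/n\to\theta$ and the success probability tends to $2\theta-\theta^2\approx0.5736$. Here $\theta\approx0.347$ is the root in $(0,1)$ of $\theta e^{-\theta}=2/(3e)$.*

*Proof.* Let $N=n(n-1)$. For any algorithm, define

$$d_l=\Pr[\sigma>l\mid R_l=1],\qquad x_i=\sum_{l=1}^id_l,\qquad y=N\Pr[\sigma>\max(T,T')].$$

Each of the events $T=l$ and $\min(T,T')=l$ is the intersection of $R_l=1$ with an event about the overall ranks of later candidates. By (I), conditioned on either one, $\sigma>l$ has probability $d_l$. Their probabilities are $1/n$ and $2(n-l)/N$, so

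$$x_i=n\Pr[T\le i,\ \sigma>T],\qquad N\Pr[\sigma>\min(T,T')]=2\sum_{i=0}^{n-1}x_i .$$

Adding (1) for $T$ and for $T'$ therefore gives

$$N\Pr[\text{success}]=2\sum_{i=0}^{n-1}\bigl((n-1)s_i-x_i\bigr)-y.\tag{5}$$

By (2) and (I),

$$i\,s_i\le x_i,\qquad i(i-1)s_i=N\Pr[\max(T,T')\le i<\sigma]\le y.\tag{6}$$

*Upper bound.* Put $x=x_b\in[0,b]$, and recall that $x_i$ is nondecreasing. For $i<b$, (6) gives

$$(n-1)s_i-x_i\le(n-1-i)s_i\le(n-1-i)\min(1,x/i).$$

For the remaining terms, average the second inequality of (6). Use weight $2(n-1)/(i(i-1))$ for $b<i<n$ and weight $(3b-2n+2)/b$ for $i=b$. These weights are nonnegative because $3b\ge2n-2$, and they sum to $1$ by telescoping. The result rearranges to

$$2(n-1)\sum_{i=b}^{n-1}s_i-y\le(2n-3b+1)\,b\,s_b\le(2n-3b+1)x .$$

Also $\sum_{i=b}^{n-1}x_i\ge(n-b)x$. Substituting these three bounds in (5) gives $N\Pr[\text{success}]\le G(x)\le G(a)$.

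*Equality.* The stated algorithm has $x_i=\min(i,a)$ for all $i$, and $s_i=\min(1,a/i)$ for $i\le b$. If it rejects both of the two best candidates, then both arrived by position $b$ and it selects nobody. Hence $i(i-1)s_i=y$ for $i\ge b$. Every inequality in the upper bound is therefore tight.

*The limit.* By Riemann sums of a bounded monotone integrand, $G(nu)/N$ converges uniformly on $0\le u\le2/3$ to

$$2\int_0^{2/3}(1-t)\min(1,u/t)\,dt-\frac{2u}3=u^2+2u\ln\frac2{3u}.$$

This function is strictly concave. Its derivative vanishes when $\ln(2/(3u))=1-u$, that is, at $u=\theta$. Its value there is $\theta^2+2\theta(1-\theta)=2\theta-\theta^2$. ∎

The numerical value agrees with [5], although the closed form printed there has the opposite sign on $\theta^2$.

The limiting values in Theorems 3 and 4 are also achieved for every $n\ge2$, because the optimum is nonincreasing in $n$. To see this, run an algorithm for $n+1$ candidates on $n$ candidates, inserting a dummy who is worse than all of them at a uniformly random position.

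## 4. Position independent algorithms

We return to one choice and the goal of selecting the best candidate. An algorithm is *position independent* if $\Pr[\sigma=i]$ has the same value $p\in[0,1/n]$ for every $i$. It is *regret free* if it selects only records, and *must hire* if it always selects someone.

The algorithm $\mathcal A_p$ of [5] can be written without cases. On reaching candidate $i$, draw a fresh uniform $U\in[0,1)$, and select her if

$$R_i-U\le r_i:=\frac{ip}{1-(i-1)p}.$$

Define

$$\Phi(p)=\frac1n\sum_{i=1}^n\min\bigl(ip,\ 1-(i-1)p\bigr).$$

**Theorem 5.** *For $0\le p\le1/n$, the algorithm $\mathcal A_p$ selects each position with probability $p$ and succeeds with probability $\Phi(p)$. No algorithm with these selection probabilities does better. Among position independent algorithms:*

1. *The optimum is $\max_p\Phi(p)\le1-1/\sqrt2+1/n$, and $\mathcal A_{1/(\sqrt2n)}$ achieves at least $1-1/\sqrt2$.*
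2. *The regret free optimum is $(n+1)/(4n-2)$, attained by $\mathcal A_{1/(2n-1)}$. The algorithm $\mathcal A_{1/(2n)}$ is regret free and achieves $(n+1)/(4n)$. Both values tend to $1/4$.*
3. *The must hire optimum is $\lfloor(n+1)^2/4\rfloor/n^2$, attained by $\mathcal A_{1/n}$. It tends to $1/4$.*

*Proof.* Let $f_i=\Pr[\sigma=i\mid R_i=1]$. By (I), the success probability is $\frac1n\sum f_i$, and $f_i\le s_{i-1}=1-(i-1)p$. Also $f_i/i\le\Pr[\sigma=i]=p$. This proves the upper bound $\Phi(p)$.

For $\mathcal A_p$, the variable $R_i-U$ is uniform on $(0,i]$, and $r_i\le i$ because $ip\le1$. Having reached $i$, the algorithm continues with probability

$$1-\frac{r_i}{i}=\frac{1-ip}{1-(i-1)p}.$$

The product of these factors telescopes to $s_i=1-ip$. So each position has probability $p$, and $f_i=s_{i-1}\min(1,r_i)=\min(ip,1-(i-1)p)$, as required.

For part 1, put $c=np$ and $\varphi(c)=\int_0^1\min(ct,1-ct)\,dt$. For $t\in[(i-1)/n,i/n]$, the $i$th summand of $\Phi$ exceeds the integrand by an amount in $[0,p]$. Hence $\varphi(c)\le\Phi(p)\le\varphi(c)+1/n$. We have $\varphi(c)=c/2$ for $c\le1/2$, and $\varphi(c)=1-c/2-1/(4c)$ otherwise. The maximum is $1-1/\sqrt2$, at $c=1/\sqrt2$.

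For part 2, a regret free algorithm has $np=f_n\le1-(n-1)p$, so $p\le1/(2n-1)$. For such $p$, every $r_i$ is at most $1$. Thus $\mathcal A_p$ is regret free and $\Phi(p)=p(n+1)/2$.

For part 3, must hire means $p=1/n$, and $\Phi(1/n)=n^{-2}\sum_{i=1}^n\min(i,n+1-i)=\lfloor(n+1)^2/4\rfloor/n^2$. ∎

The constraints on $p$ and $f_i$ in this proof are those of the programs (P1)–(P3) in [5], so the proof also solves these programs. The exact values show that the optimality of the three constants stated in [5] is to be read as $n\to\infty$.

## 5. Further discussion

The proofs of Theorems 1, 3, and 4 use only linear relations among probabilities, so their averaging weights can be regarded as dual multipliers. The saving comes from the choice of inequalities. The constraints of (LP) concern one position at a time. Each of (2), (4), and (6) covers a whole interval of positions by a single inclusion of events.

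We have characterized the algorithms for all $J$ and $K$, but have computed explicit optima only for $(J,1)$ and $(1,2)$. It would be interesting to find equally direct bounds when both $J$ and $K$ exceed one.
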